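# Boost in Haste, Repent at Leisure: Best-Case Rates for Variable Projection Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

VPBoost builds an additive ensemble of small neural networks. Each has a trained featurizer and a ridge-regularized linear head, and is frozen once added. We ask how fast the method can converge on its *easiest* targets when featurizer training is randomized, and we show that it saturates.

For fully connected tanh featurizers of any depth and width, in input dimension $d\ge2$, and for every nonconstant target, the excess population loss $\delta_m$ after $m$ stages satisfies $\sum_m\sqrt{\delta_m/m}=\infty$ almost surely. No rate $m^{-1-\varepsilon}$ is possible, even when the target is itself a weak learner. The essential requirement on training is that its output have a density.

For squared loss the exponent is exact. A fixed number of gradient steps per learner achieves $1/m$, up to logarithms, on the whole variation space. Refitting the same features jointly beats every power of $m$. For ReLU featurizers and training with bounded densities, every nonaffine target is limited to the rate $m^{-3/(d+3)}$, which is attained at depth one.

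## 1 Introduction

Boosting replaces one large training problem with a sequence of small ones. Its economy comes from never revisiting a weak learner. If an early learner is slightly wrong, later learners must cancel its error while they continue to fit the target.

Chowdhary, Newman and Verma (2026) introduced VPBoost, which trains a neural featurizer at each stage and computes its linear head by a ridge-regularized Newton step. A trust-region rule may increase the ridge parameter but never decreases it. They prove convergence on a fixed sample under *subspace regularity*, whose central condition is that every featurizer aligns uniformly with the functional gradient. For squared loss, that condition implies geometric convergence.

This raises a best-case question: **is there any target on which VPBoost, trained from random starts, converges quickly at a rate independent of the sample size?** The obvious candidate is a target that one weak learner represents exactly.

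We show that only trivial targets converge quickly. The ridge forces a rapidly converging ensemble to have summable weights. Such an ensemble retains a fingerprint of every learner it contains, and a fixed target cannot carry the fingerprints of random learners. The contributions are as follows.

- **A Universal Barrier (Theorem 1).** On every nontrivial target, almost surely, the convergence exponent is at most one. This covers tanh and ReLU networks of any depth, regression and classification losses, and featurizers that adapt to the entire past.
- **Consequences for Subspace Regularity (Corollary 1).** For squared loss, gradient alignment fails almost surely in the population, even on average. On finite samples, its constant tends to zero as the sample grows.
- **The Exact Exponent (Theorem 2).** Gradient-trained tanh learners attain exponent one, with any fixed number of training steps, including zero. Refitting their linear weights jointly gives a stretched-exponential rate.
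- **A Curse of Dimensionality on Every Target (Theorem 3).** With ReLU learners and bounded training densities, the exponent is at most $3/(d+3)$, however smooth the nonaffine target is.

Section 1.1 reviews related work. Section 2 recalls the algorithm, and Section 3 describes the training procedures covered. Section 4 develops the core lemmas and states the main results. Section 5 lists open questions. Deferred proofs appear in the appendices.

### 1.1 Literature Review

**Rates Under Weak Learning Conditions.** Many boosting guarantees assume a uniform angle between weak learners and a descent direction. Examples include Lu and Mazumder (2020), Chowdhary et al. (2026), and the $O(m^{-2})$ rate of Zozoulenko et al. (2026) for gradient-regularized Newton boosting. We study the angles that training can actually produce.

**Greedy Approximation.** Relaxed greedy methods reach squared error $O(1/m)$ on the variation space (Jones, 1992; Barron, 1993), and refitting can do better (Siegel and Xu, 2022). For frozen weights, DeVore and Temlyakov (1996) constructed a dictionary and a two-term target on which the pure greedy algorithm cannot beat $1/m$. Klusowski and Siegel (2023) determined its worst-case exponent. Those lower bounds use specially constructed dictionaries and targets. Ours concern standard networks and every nontrivial target, in exchange for randomness in training.

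**Untrained Features.** The closest work is Berthier, Bach and Gaillard (2020). Squared-loss boosting with one independent, untrained feature per stage is an instance of their noiseless stochastic gradient iteration. They show that its exponent is the smaller of two regularity indices, one for the target and one for the features. Saturation for untrained features is therefore their discovery. Their analysis relies on identically distributed, independent features, a property that training destroys.

Our lower bounds allow adaptive features and use different arguments. Our upper bounds borrow their idea of tracking the residual in a norm defined by the feature covariance. The regularized norm we use comes from Bach (2017b). Yehudai and Shamir (2019) prove random-feature lower bounds for hard targets, whereas Theorem 3 also applies to targets that random features approximate well.

**Identifiability.** Recovering weights from the function a finite network computes is classical (Sussmann, 1992; Fefferman, 1994; Rolnick and Kording, 2020). Lemma 3 applies this idea to infinite sums of networks.

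| Work | Weak learners | Targets in the lower bound | Exponent of squared error |
|---|---|---|---|
| DeVore–Temlyakov | Greedy, constructed dictionary | One | At most $1$ |
| Klusowski–Siegel | Greedy, constructed dictionaries | Worst case | About $0.36$ |
| Berthier et al. | Independent, untrained | Given by regularity conditions | Smaller regularity index |
| Theorems 1 and 2 | Trained tanh networks | Every nonconstant target | At most $1$, attained |
| Theorem 3 | Trained ReLU networks, bounded densities | Every nonaffine target | At most $3/(d+3)$, attained |

*Table 1: Limits on the convergence of ensembles with frozen weights.*

## 2 Background

Let $P$ be a distribution of input–label pairs $(x,y)$, with input marginal $\mu$ on $\mathbb R^d$. On $\mathcal F=L^2(\mu;\mathbb R^q)$ consider
$$\mathcal L[f]=\int \ell(f(x),y)\,dP .$$

**Assumption 1 (Loss Regularity).**

- **(L1)** The loss $\ell$ is bounded below, and $\mathcal L[0]<\infty$.
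- **(L2)** In its first argument, $\ell$ is strictly convex and twice continuously differentiable, with $\nabla^2\ell\preceq\beta I$.

This covers the squared loss $\frac12\|\hat y-y\|^2$, binary cross-entropy, and multiclass cross-entropy with logits in the zero-sum subspace. Since $\|\nabla\ell\|^2\le2\beta(\ell-\inf\ell)$, the functional $\mathcal L$ is finite and continuous on $\mathcal F$. It has at most one minimizer, the *target* $f^*$.

### 2.1 Separable Weak Learners

The featurizer $z_\theta:\mathbb R^d\to\mathbb R^k$ is a composition of $L\ge1$ layers $u\mapsto\sigma(Ku+b)$ of fixed widths. The vector $\theta\in\mathbb R^p$ collects all their weights and biases. A weak learner is
$$A_\theta w=Wz_\theta(\cdot)+w_{\rm int},\qquad w=(W,w_{\rm int}).$$
We write $\theta^{(m)}$ for the parameters chosen at stage $m$.

**Assumption 2 (Architecture).** One of the following holds.

- **(T)** The activation is $\tanh$ and $d\ge2$. Either $\operatorname{supp}\mu=\mathbb R^d$, or $\operatorname{supp}\mu$ has nonempty interior and all $\theta^{(m)}$ lie in a fixed bounded set.
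- **(R)** The activation is ReLU. The measure $\mu$ lives on a bounded open convex set $\mathcal X$, where its density is bounded above and away from zero. All $\theta^{(m)}$ lie in a fixed bounded set.

Call a function *trivial* if it is constant under (T), or affine on $\mathcal X$ under (R). In both cases $\|A_{\theta^{(m)}}\|\le\alpha$ for some constant $\alpha$.

For complex $\zeta$ with $|\operatorname{Im}\zeta|\le\frac12$, we have $|\tanh\zeta|\le1$ and $|\operatorname{Im}\tanh\zeta|\le2|\operatorname{Im}\zeta|$. Induction over the layers gives two holomorphic extensions of a tanh featurizer, both with entries bounded by one.

- **(H1)** For $\theta$ in a bounded set, the maps $x\mapsto z_\theta(x)$ extend to a common tube around $\mathbb R^d$.
- **(H2)** For $x$ in a bounded set, the maps $\theta\mapsto z_\theta(x)$ extend to a common complex neighborhood of any given cube.

### 2.2 Variable Projection Boosting

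The algorithm starts from a deterministic constant $f^{(0)}$ and a ridge parameter $\lambda_0>0$. At stage $m$, define
$$g_\theta=\int A_\theta(x)^\top\nabla\ell(f^{(m)}(x),y)\,dP,\qquad H_\theta=\int A_\theta(x)^\top\nabla^2\ell(f^{(m)}(x),y)A_\theta(x)\,dP .$$
The optimal linear weights and the reduced objective are
$$w_\star(\theta)=-(H_\theta+\lambda_mI)^{-1}g_\theta,\qquad \Phi_m(\theta)=-\tfrac12g_\theta^\top(H_\theta+\lambda_mI)^{-1}g_\theta .$$

A *trainer* returns $\theta^{(m)}$. The quadratic model predicts that adding $A_{\theta^{(m)}}w_\star$ reduces the loss by
$$w_\star^\top(\tfrac12H_{\theta^{(m)}}+\lambda_mI)w_\star\ \ge\ \lambda_m\|w_\star\|^2. \tag{2.1}$$
Let $\rho_m$ be the ratio of actual to predicted reduction, with $\rho_m=1$ if $w_\star=0$. The learner is accepted if $\rho_m>\rho_{\rm accept}$. The ridge is multiplied by $\gamma_{\rm up}>1$ if $\rho_m<\rho_{\rm small}$, and is otherwise unchanged. Here $0\le\rho_{\rm accept}<\rho_{\rm small}<1$.

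Set $w^{(m)}=w_\star$ on acceptance and $w^{(m)}=0$ on rejection. Then
$$h^{(m)}=A_{\theta^{(m)}}w^{(m)},\qquad f^{(m+1)}=f^{(m)}+h^{(m)} .$$
For squared loss, $\rho_m=1$ always, so every step is accepted and $\lambda_m\equiv\lambda$.

### 2.3 A Note on Notation

The excess loss $\delta_m=\mathcal L[f^{(m)}]-\inf\mathcal L$ is nonincreasing. Expectations refer to the randomness of training, and $\bar\delta_m=\mathbb E\delta_m$. The history before stage $m$ is $\mathcal H_m$, and $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal H_m]$.

We write $\Theta=[-R,R]^p$ for a cube and $\pi$ for its uniform distribution. The *variation space* consists of the functions $\int_\Theta A_\theta\,\nu(d\theta)$, where $\nu$ is a finite vector measure. It contains every finite sum of weak learners with parameters in $\Theta$. Positive constants $c,C$ may depend on the problem and the trainer, but not on the stage.

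## 3 Training Weak Learners from Random Starts

Our lower bounds make no assumption about how well $\Phi_m$ is minimized. They use only the following property.

**Definition 1 (Diffuse Trainer).** A trainer is *diffuse* if, for every $m$, the conditional law of $\theta^{(m)}$ given $\mathcal H_m$ has a Lebesgue density. It is *uniformly diffuse* if these laws are all bounded by $D\pi$, for one cube $\Theta$ and one constant $D$.

A diffuse trainer may know the target and may become more precise arbitrarily quickly. Any optimizer becomes diffuse after an arbitrarily small random perturbation with a density. An optimizer with bounded outputs becomes uniformly diffuse after adding uniform noise of a fixed size. For tanh networks, random initialization already gives diffuseness.

**Lemma 1 (Common Trainers Are Diffuse).** *Let $\sigma=\tanh$, let $\mu$ have compact support, and draw $\vartheta$ afresh from a density at each stage. The following trainers are diffuse.*

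*(a) From $\vartheta$, take a fixed number of gradient steps on $\Phi_m(\theta)+\frac{\lambda_\theta}2\|\theta\|^2$, with step size $\eta$ and $0\le\eta\lambda_\theta<1$. Return any one of the iterates.*

*(b) Return any stationary point, such as a global minimizer, of $\Phi_m(\theta)+\frac{\lambda_\theta}2\|\theta-\vartheta\|^2$. Here $\lambda_\theta>0$ may depend on the history.*

*In (a), the outputs lie in a fixed bounded set if the initializations do.*

*Proof.* See Appendix A. ∎

Part (a) is the variable projection trainer of Chowdhary et al. (2026, Algorithm 1) with weight decay. For upper bounds we use a version in which a box replaces the penalty.

> **Algorithm 1: Boxed VarPro training at stage $m$**
>
> **Inputs:** a step size $\eta>0$ and a number of steps $n_{\rm it}\ge0$.
>
> 1. Draw $\vartheta^{(m)}\sim\pi$ independently of the past.
> 2. From $\vartheta^{(m)}$, take up to $n_{\rm it}$ steps $\theta\leftarrow\theta-\eta\nabla\Phi_m(\theta)$, stopping before any step that leaves $\Theta$.
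> 3. Return the visited point with the smallest value of $\Phi_m$.

In the setting of Lemma 1, this trainer is diffuse by part (a).

## 4 VPBoost Saturation Analysis

Section 4.1 shows that fast convergence forces summable weights. Section 4.2 shows that a summable ensemble cannot erase a learner. Section 4.3 quantifies the cost of approximate cancellation. Section 4.4 combines these facts into the main results.

### 4.1 The Ridge Limits the Total Weight

We use a classical inequality of Copson–Stechkin type. If $a_j\ge0$, the sequence $b_m$ is nonincreasing, and $\sum_{j\ge m}a_j^2\le b_m$ for all $m\ge1$, then
$$\sum_{m=1}^Ma_m\le2\sum_{m=1}^M\sqrt{b_m/m}. \tag{4.1}$$
Indeed, by Cauchy–Schwarz the block $2^i\le m<2^{i+1}$ contributes at most $\sqrt{2^ib_{2^i}}$. This is at most twice the sum of $\sqrt{b_m/m}$ over $2^{i-1}<m\le2^i$.

**Lemma 2 (Weight Budget).** *Under Assumptions 1 and 2, every run with $\sum_{m\ge1}\sqrt{\delta_m/m}<\infty$ has $\sum_m\|w^{(m)}\|<\infty$. In that case the target exists, and $f^*=f^{(0)}+\sum_mh^{(m)}$.*

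*Proof.* By (L2), the actual reduction is at least the predicted reduction minus $\frac12\beta\alpha^2\|w_\star\|^2$. With (2.1), this gives $\rho_m\ge1-\beta\alpha^2/(2\lambda_m)$. Hence the ridge increases only finitely often, as Chowdhary et al. also show.

After the last increase, $\rho_m\ge\rho_{\rm small}$, so
$$\delta_m-\delta_{m+1}\ge\rho_{\rm small}\lambda_0\|w^{(m)}\|^2 .$$
Discard the finitely many earlier weights and apply (4.1) to obtain summability. The ensembles then converge in $\mathcal F$. The hypothesis forces $\delta_m\to0$, so their limit minimizes $\mathcal L$. ∎

### 4.2 Weak Learners Leave Fingerprints

We attach to each $\theta$ a finite set $\mathcal M(\theta)$ of hyperplanes in $\mathbb R^d$.

Under (T), it consists of the hyperplanes $a^\perp$, where $a$ is a nonzero row of the first weight matrix.

Under (R), choose a unit and fix an on/off state for every unit in the preceding layers. The chosen unit's pre-activation is then an affine function of $x$. The set $\mathcal M(\theta)$ collects the zero sets of all nonconstant functions obtained this way. Its size is bounded in terms of the architecture. By induction over the layers, $z_\theta$ is affine on each cell of this hyperplane arrangement.

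For every fixed hyperplane $\mathsf H$,
$$\{\theta:\mathsf H\in\mathcal M(\theta)\}\ \text{is Lebesgue-null}. \tag{4.2}$$
Under (T), this holds because $d\ge2$. Under (R), fix the unit, the states, and all parameters except that unit's bias. At most one value of the bias produces $\mathsf H$.

**Lemma 3 (Fingerprint).** *Under Assumption 2, there is a null set $\mathcal Z\subset\mathbb R^p$ with the following property. Let $h_i=A_{\theta_i}w_i$ for $i\ge0$, with the $\theta_i$ bounded whenever Assumption 2 requires it. Suppose that*

1. *$\sum_i\|w_i\|<\infty$ and $\sum_ih_i$ is constant $\mu$-almost everywhere;*
2. *$\theta_0\notin\mathcal Z$, and $\mathcal M(\theta_0)\cap\mathcal M(\theta_i)=\emptyset$ for all $i\ge1$.*

*Then $h_0$ is trivial.*

*Proof.* We treat the two activations separately.

**Case 1: Tanh.** The series converges uniformly on $\mathbb R^d$, so its sum is continuous and constant on $\operatorname{supp}\mu$. If the parameters are bounded, the sum is real-analytic by (H1). Under either alternative in (T), it is therefore constant on all of $\mathbb R^d$.

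Write
$$z_{\theta_0}(x)=G\big(\tanh(a_1^\top x+b_1),\dots,\tanh(a_n^\top x+b_n)\big),$$
where $G$ comprises the later layers. Put into $\mathcal Z$ the parameters with a zero first-layer row or two parallel first-layer rows.

Fix $j$. The space $a_j^\perp$ is not a countable union of proper subspaces. Hence some $v\in a_j^\perp$ lies on no other hyperplane of $\bigcup_i\mathcal M(\theta_i)$.

Evaluate the series at $x+tv$ and let $t\to\infty$. Unit $j$ of $\theta_0$ does not change. Every other first-layer unit, in every learner, tends to a limit independent of $x$. Dominated convergence shows that, for some signs $\varsigma_l$,
$$u\mapsto W_0\,G(\varsigma_1,\dots,\varsigma_{j-1},u,\varsigma_{j+1},\dots,\varsigma_n)\quad\text{is constant on }(-1,1). \tag{4.3}$$

If $L=1$, then $G$ is the identity, and (4.3) says that column $j$ of $W_0$ vanishes. Since $j$ was arbitrary, $W_0=0$.

If $L\ge2$, take $j=1$. Add to $\mathcal Z$ the parameters for which
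$$1,\ G_1(\cdot,\varsigma),\ \dots,\ G_k(\cdot,\varsigma)$$
are linearly dependent on $(-1,1)$ for some sign vector $\varsigma$. Then (4.3) again gives $W_0=0$.

It remains to check that this added set is null. For each $\varsigma$, the Gram determinant of these functions in $L^2(-1,1)$ is real-analytic in $\theta$. So one parameter with nonzero determinant suffices.

Let the first unit of each intermediate layer read only the first unit of the layer before, with weight one and no bias. This passes a strictly increasing continuous function $\tau(u)$ to the last layer. Let that layer output $\tanh(\tau(u)+l)$ for $l=1,\dots,k$. The meromorphic functions $\tanh(\cdot+l)$ have disjoint sets of poles. Together with $1$, they are linearly independent on every interval.

**Case 2: ReLU.** Take $\mathcal Z=\emptyset$, and suppose $h_0$ is not affine on $\mathcal X$. Any two cells of its arrangement are joined within $\mathcal X$ by a chain of shared facets, so its gradient jumps across some facet. On a small ball in $\mathcal X$ centered on some $\mathsf H\in\mathcal M(\theta_0)$, we therefore have
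$$h_0(x)=\text{affine}(x)+J\,\mathrm{ReLU}(v^\top x-b),\qquad J\ne0, \tag{4.4}$$
where $\mathsf H=\{v^\top x=b\}$ and $\|v\|=1$.

Choose $x\in\mathsf H$ in this ball, on none of the countably many hyperplanes of the other learners. As $t\downarrow0$, the quotient
$$t^{-1}\big[h_i(x+tv)+h_i(x-tv)-2h_i(x)\big]$$
tends to $J$ for $i=0$ and to zero for $i\ge1$. It is bounded by twice the Lipschitz constant of $h_i$, hence by $C\|w_i\|$.

The sum of the $h_i$ is continuous, and so constant on $\mathcal X$. Dominated convergence gives $J=0$, a contradiction. ∎

### 4.3 The Cost of Cancelling a Weak Learner

In this subsection the loss is squared. Define
$$r^{(m)}=f^*-f^{(m)},\qquad B_\theta=A_\theta(A_\theta^*A_\theta+\lambda I)^{-1/2},\qquad u^{(m)}=B_{\theta^{(m)}}^*r^{(m)} .$$
Then $\|B_\theta\|\le1$, $h^{(m)}=B_{\theta^{(m)}}u^{(m)}$, and $\Phi_m(\theta)=-\frac12\|B_\theta^*r^{(m)}\|^2$. Also $\|r^{(m)}\|^2=2\delta_m$, and
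$$\Delta_m:=\|r^{(m)}\|^2-\|r^{(m+1)}\|^2=2\|u^{(m)}\|^2-\|h^{(m)}\|^2\ge\|u^{(m)}\|^2. \tag{4.5}$$
The norms $\|A_\theta^*\psi\|$ and $\|B_\theta^*\psi\|$ are comparable, uniformly over $\theta\in\Theta$ and $\psi\in\mathcal F$.

Let $\Sigma=\int B_\theta B_\theta^*\,d\pi$. For $s>0$, define the mutually dual norms
$$|\psi|_s^2=\langle\psi,(\Sigma+s)\psi\rangle,\qquad \|h\|_s^2=\langle h,(\Sigma+s)^{-1}h\rangle .$$
The second measures how hard it is to reproduce $h$ using learners spread over $\Theta$. The next lemma shows that the ensemble must pay this cost for its own members, whatever the target.

**Lemma 4 (Cancellation Inequality).** *For a uniformly diffuse trainer, $0\le j<M$ and $s>0$,*
$$\big(\mathbb E\|h^{(j)}\|_s^2\big)^{1/2}\le\sqrt{2D}\Big(\sqrt{\delta_0}+2\sum_{m=1}^M\sqrt{\bar\delta_m/m}\Big)+\sqrt{2\bar\delta_M/s}. \tag{4.6}$$

*Proof.* Put $a_m=(\mathbb E\|u^{(m)}\|^2)^{1/2}$. If $\psi$ is $\mathcal H_m$-measurable, then
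$$\mathbb E_m\|B_{\theta^{(m)}}^*\psi\|^2\le D\langle\psi,\Sigma\psi\rangle .$$
Cauchy–Schwarz gives
$$|\mathbb E\langle\psi,h^{(m)}\rangle|\le\sqrt D\,a_m\,(\mathbb E|\psi|_s^2)^{1/2}. \tag{4.7}$$

Split $h^{(j)}=\bar h+\tilde h$, where $\bar h=\mathbb E_jh^{(j)}$. Taking $m=j$ and $\psi=(\Sigma+s)^{-1}\bar h$ in (4.7) yields
$$(\mathbb E\|\bar h\|_s^2)^{1/2}\le\sqrt D\,a_j .$$

Now take $\psi=(\Sigma+s)^{-1}\tilde h$, and set $V=\mathbb E\|\tilde h\|_s^2=\mathbb E|\psi|_s^2$. Pair $\psi$ with the identity
$$r^{(j)}=h^{(j)}+\sum_{j<m<M}h^{(m)}+r^{(M)} .$$
Since $\mathbb E_j\psi=0$, the left side has expectation zero, and the first term on the right has expectation $V$. The middle terms obey (4.7). For the last term, use $\|\psi\|^2\le|\psi|_s^2/s$. Thus
$$\sqrt V\le\sqrt D\sum_{j<m<M}a_m+\sqrt{2\bar\delta_M/s}.$$

Add the bounds for $\bar h$ and $\tilde h$. By (4.5), $\sum_{i\ge m}a_i^2\le2\bar\delta_m$, so (4.1) finishes the proof. ∎

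This proof uses nothing specific to the architecture or to $\mu$. In particular, it holds for the empirical measure.

The next lemma is a converse for trainers that stay close to their initialization.

**Lemma 5 (Rate Near Initialization).** *Fix $M\ge1$ and $s=1/M$, and use Algorithm 1. Put $e_m=\langle r^{(m)},\Sigma r^{(m)}\rangle$. Suppose that $\Lambda>0$ and $\Gamma\ge0$ satisfy:*

*(i) $\|r^{(0)}\|_s\le\Lambda$, and $\|B_\theta u\|_s\le\Lambda\|u\|$ for all $u$ and all $\theta\in\Theta$;*

*(ii) $\|h^{(m)}-B_{\vartheta^{(m)}}B_{\vartheta^{(m)}}^*r^{(m)}\|_s\le\Gamma\Lambda e_m$ for all $m$.*

*Then $\bar\delta_M\le C\Lambda^2/M$, where $C$ depends only on $\Gamma$ and $\delta_0$.*

*Proof.* Training does not increase $\Phi_m$, so (4.5) gives $\mathbb E_m\Delta_m\ge e_m$. Write $r=r^{(m)}$ and $\vartheta=\vartheta^{(m)}$. By (i),
$$\mathbb E_m\|r-B_\vartheta B_\vartheta^*r\|_s^2\le\|r\|_s^2-2\langle r,(\Sigma+s)^{-1}\Sigma r\rangle+\Lambda^2e_m\le\|r\|_s^2+\Lambda^2e_m .$$

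Let $Y_m=(1+\|r^{(m)}\|_s^2/\Lambda^2)^{1/2}$. The function $t\mapsto\sqrt{1+t^2}$ is $1$-Lipschitz, so (ii) and Jensen's inequality give
$$\mathbb E_mY_{m+1}\le(Y_m^2+e_m)^{1/2}+\Gamma e_m\le Y_m+(1+\Gamma)e_m .$$
Therefore $U_m=Y_m+(1+\Gamma)\|r^{(m)}\|^2$ is a nonnegative supermartingale with $U_0\le C$. By (i) and (4.5),
$$|U_{m+1}-U_m|\le\sqrt{\Delta_m}+(1+\Gamma)\Delta_m\le C\sqrt{\Delta_m}.$$
Expanding the square gives $\mathbb EU_{m+1}^2\le\mathbb EU_m^2+C\,\mathbb E\Delta_m$. Since $\sum_m\Delta_m\le2\delta_0$, we obtain
$$\mathbb E\|r^{(m)}\|_s^2\le V:=C\Lambda^2\qquad\text{for all }m .$$

Put $t_m=2\bar\delta_m$. Duality gives $\|r\|^2\le|r|_s\|r\|_s$, and hence
$$t_m^2\le V(\mathbb Ee_m+st_m)\le V(t_m-t_{m+1}+st_m).$$
Suppose $t_M>2V/M$. Then $t_m-t_{m+1}\ge t_m^2/(2V)$ for every $m<M$. Thus $1/t_{m+1}-1/t_m\ge1/(2V)$. Summing gives $t_M\le2V/M$, a contradiction. ∎

To apply Lemmas 4 and 5, we estimate the two norms for each activation.

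**Lemma 6 (Tanh Estimate).** *Let $\sigma=\tanh$ and let $\mu$ have compact support. For $\psi\in\mathcal F$, put $\gamma_\psi(\theta)=B_\theta^*\psi$. Then, with constants independent of $\psi$ and of the integer $n\ge1$,*
$$\|\gamma_\psi\|_{C^1(\Theta)}\le C\big(n^{p+2}\langle\psi,\Sigma\psi\rangle^{1/2}+e^{-cn}\|\psi\|\big).$$

**Lemma 7 (ReLU Estimates).** *Assume (R).*

*(a) At any depth, every nontrivial weak learner $h$ satisfies $\liminf_{s\to0}s^{d/(d+3)}\|h\|_s^2>0$.*

*(b) If $L=1$, then $\sup_\Theta\|A_\theta^*\psi\|\le Cs^{-d/(2d+6)}|\psi|_s$ for all $\psi\in\mathcal F$ and $s\le1$.*

*Proofs.* See Appendix B. ∎

At depth one, the exponent in Lemma 7 reflects the known spectrum of the ReLU kernel (Bach, 2017a). Part (a) shows that depth cannot reduce the cost.

### 4.4 Best-Case Convergence of VPBoost

**Theorem 1 (VPBoost Saturates on Every Nontrivial Target).** *Let Assumptions 1 and 2 hold, and suppose that no trivial function minimizes $\mathcal L$. For every diffuse trainer, almost surely,*
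$$\sum_{m=1}^\infty\sqrt{\delta_m/m}=\infty .$$
*In particular, $\limsup_m m(\log m)^{2+\varepsilon}\delta_m=\infty$ for every $\varepsilon>0$.*

*Proof.* See Appendix C.1. ∎

**Remark 1.** Some condition on the trainer is necessary. With squared loss and $f^*=A_{\theta^*}w^*$, a trainer that always returns exactly $\theta^*$ converges geometrically. Theorem 1 shows that random perturbations with densities destroy this rate, however quickly they shrink.

Under (R), the condition can be dropped when $f^*$ is $C^1$ and nonaffine. Along any segment, the second derivative of a summable ensemble is a purely atomic measure. A $C^1$ function has no such atoms, so it would have to be affine.

We next turn to gradient alignment. Condition (VP1) of Chowdhary et al. requires a positive lower bound on
$$\kappa_m=\frac{\|A_{\theta^{(m)}}^*\nabla\mathcal L[f^{(m)}]\|}{\|A_{\theta^{(m)}}\|\,\|\nabla\mathcal L[f^{(m)}]\|},$$
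where we set $\kappa_m=1$ if the gradient vanishes.

**Corollary 1 (Gradient Alignment Degenerates).** *Take squared loss in Theorem 1.*

*(a) Almost surely, $\displaystyle\liminf_{M\to\infty}\frac1{\log M}\sum_{m<M}\kappa_m^2\le1+\lambda$.*

*(b) Suppose also that $y=f^*(x)$ and that we are in the setting of Lemma 1(a), returning the last iterate from bounded initializations. Run VPBoost on the first $N$ of a sequence of independent samples, with the same starting constant and initializations for every $N$. Let $\delta_{m,N}$ and $\kappa_{m,N}$ be its training losses and alignments. Almost surely, as $N\to\infty$,*
$$\sum_{m\ge1}\sqrt{\delta_{m,N}/m}\to\infty\qquad\text{and}\qquad\inf_m\kappa_{m,N}\to0 .$$

*Proof.* See Appendix C.2. ∎

This is consistent with the fixed-sample theorems of Chowdhary et al. It shows that their alignment constant cannot be uniform in $N$, even for a noiseless target with one neuron.

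The exponent in Theorem 1 is attained.

**Theorem 2 (Exact Exponent for Tanh Learners).** *Assume (T) with $\mu$ compactly supported. Take squared loss and a nonconstant target in the variation space. Use Algorithm 1 with any $\eta>0$ and $n_{\rm it}\ge0$.*

*(a) For $M\ge2$, $\ \bar\delta_M\le C(\log M)^{2p+4}/M$.*

*(b) Almost surely, $\sup\{a:\delta_m=O(m^{-a})\}=1$.*

*(c) Almost surely, for all large $M$,*
$$\min_{w_0,\dots,w_{M-1}}\Big\|f^*-\sum_{m<M}A_{\theta^{(m)}}w_m\Big\|\le C\exp\big(-cM^{1/(4p)}\big).$$

*Proof.* See Appendix C.3. ∎

Since $n_{\rm it}=0$ is allowed, no diffuse trainer with bounded outputs has a better exponent on these targets than no training at all. Training may still greatly improve the constant and the early stages. Part (c) shows that the features are good enough for much faster convergence, and that the obstacle is their frozen linear weights.

For ReLU learners with bounded training densities, saturation is more severe.

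**Theorem 3 (Curse of Dimensionality for ReLU Learners).** *Assume (R), take squared loss, and let $f^*$ be any nonaffine target.*

*(a) At every depth and for every uniformly diffuse trainer,*
$$\limsup_{m\to\infty}m^{3/(d+3)}\bar\delta_m>0\qquad\text{and}\qquad\liminf_{m\to\infty}m^{3/d}\bar\delta_m>0 .$$

*(b) If $L=1$ and $f^*$ lies in the variation space, then Algorithm 1 with $n_{\rm it}=0$ satisfies*
$$c\,m^{-3/(d+3)}\le\bar\delta_m\le C\,m^{-3/(d+3)}\qquad(m\ge1).$$

*Proof.* See Appendix C.4. ∎

For comparison, take $f^*=\int A_\theta\,\omega(\theta)\,d\pi$ with $\omega$ bounded. The untrained features of part (b), given the Monte Carlo weights $\omega(\theta^{(m)})/M$, have expected squared error $O(1/M)$ in every dimension. On such targets, the stagewise construction itself creates the dependence on $d$.

## 5 Conclusion

With randomized training, the best convergence exponent of VPBoost is limited by its weak learners, however simple the nontrivial target. For tanh networks that exponent is one. For ReLU networks with bounded training densities it is at most $3/(d+3)$, with equality at depth one. Both limits arise because the ensemble must cancel its own early members, using weights that the ridge keeps small.

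Several questions remain open. The lower bounds are asymptotic, and we have not measured when saturation begins in practice. A logarithmic gap separates Theorems 1 and 2, and the upper bounds cover only squared loss. We have not treated tanh networks in one input dimension, or convolutional and residual featurizers. It would also be interesting to know whether deterministic, exact minimization of $\Phi_m$ saturates on almost every finite sum of weak learners.

## Appendix A. Proof of Lemma 1

Condition on $\mathcal H_m$. By (H2), $g_\theta$ and $H_\theta$ are real-analytic in $\theta$, and so is $\Phi_m$. It is bounded because $|\Phi_m|\le\|g_\theta\|^2/(2\lambda_0)$.

**(a)** One gradient step is the map $\nabla\Psi$, where
$$\Psi(\theta)=\tfrac12(1-\eta\lambda_\theta)\|\theta\|^2-\eta\Phi_m(\theta).$$
For every $v$, the function $\Psi(\theta)-v^\top\theta$ attains its minimum. Thus $\nabla\Psi$ is onto. By Sard's theorem, its Jacobian determinant is not identically zero. Being analytic, the determinant is nonzero almost everywhere.

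So $\nabla\Psi$ is a local diffeomorphism off a null set, and preimages of null sets are null. Each iterate therefore has a density. The output can lie in a given null set only if one of finitely many iterates does.

For boundedness, note that
$$\int\|\nabla\ell(f^{(m)}(x),y)\|^2dP\le2\beta(\mathcal L[f^{(0)}]-\inf\ell).$$
Together with $\nabla^2\ell\preceq\beta I$ and $\lambda_m\ge\lambda_0$, this bounds $\nabla\Phi_m$ on bounded sets, uniformly in $m$. Induct over the fixed number of steps.

**(b)** Stationarity says $\vartheta=\theta+\nabla\Phi_m(\theta)/\lambda_\theta$. The right side is locally Lipschitz in $\theta$, so it maps null sets to null sets. Since $\vartheta$ has a density, the output lies in any given null set with probability zero. ∎

## Appendix B. Estimates for the Two Activations

### B.1 Proof of Lemma 6

The matrices $(A_\theta^*A_\theta+\lambda I)^{\pm1/2}$ are continuously differentiable on $\Theta$. It therefore suffices to bound each entry $F(\theta)$ of $A_\theta^*\psi$.

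By (H2), $F$ is holomorphic and bounded by $\|\psi\|$ on a fixed complex neighborhood of $\Theta$. Its tensor Chebyshev coefficients therefore decay geometrically. Truncation gives a polynomial $\Pi$, of degree at most $n$ in each variable, with
$$\|F-\Pi\|_{C^1(\Theta)}\le Ce^{-cn}\|\psi\|. \tag{B.1}$$
The Nikolskii and Markov inequalities state that
$$\|\Pi\|_\infty\le(n+1)^p\|\Pi\|_{L^2(\pi)},\qquad\|\partial_i\Pi\|_\infty\le R^{-1}n^2\|\Pi\|_\infty . \tag{B.2}$$
Finally, $\|F\|_{L^2(\pi)}\le C\langle\psi,\Sigma\psi\rangle^{1/2}$. Combine these bounds, and decrease $c$ to absorb the polynomial factor multiplying $e^{-cn}$. ∎

### B.2 Proof of Lemma 7(a)

**Step 1: A test function.** Choose a ball on which $h$ has the form (4.4), and an output coordinate $o$ with $J_o\ne0$. Use orthonormal coordinates $(x_1,x')$ centered at the ball's center, with $x_1$ normal to the kink.

Choose $\chi\in C_c^\infty(-1,1)$ with $\chi^{(2d)}(0)=1$. Choose $\omega\in C_c^\infty(\mathbb R^{d-1})$ with small support around zero and integral one, omitting this factor if $d=1$. For small $t>0$, set
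$$\varphi_t(x)=t^{-2}\chi^{(2d+2)}(x_1/t)\,\omega(x').$$
Let $\psi$ equal $\varphi_t$ divided by the density of $\mu$ in coordinate $o$, and zero in the other coordinates. Integration by parts shows that $\varphi_t$ annihilates affine functions and that $\langle\psi,h\rangle=J_o$. Moreover,
$$\|\psi\|^2\le Ct^{-3},\qquad\langle\psi,\Sigma\psi\rangle\le CI_t,\qquad I_t:=\int_\Theta\Big\|\int\varphi_tz_\theta\,dx\Big\|^2d\theta .$$
We will show that $I_t\le Ct^d$.

**Step 2: Averaging over rigid motions.** Let $Q$ be orthogonal and $\|v\|\le1$. Precomposing $z_\theta$ with $x\mapsto Qx+v$ replaces its first layer $(K,b)$ by $(KQ,b+Kv)$. This change of parameters preserves volume, and the preimage of $\Theta$ lies in a fixed bounded set $\Theta'$. Hence
$$I_t\le\int_{\Theta'}\Big\|\int\varphi_t(x)z_\theta(Qx+v)\,dx\Big\|^2d\theta .$$
Let $F_\theta$ be $z_\theta$ multiplied by a fixed smooth, compactly supported cutoff that equals one at all points $Qx+v$ with $x\in\mathcal X$. Average over $Q$ and $v$, and apply Plancherel's theorem in $v$:
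$$I_t\le C\sup_{\theta\in\Theta'}\int E_t(\|\xi\|)\,\|\widehat{F_\theta}(\xi)\|^2\,d\xi . \tag{B.3}$$
Here $E_t(\varrho)$ is the mean of $|\widehat{\varphi_t}|^2$ over the sphere of radius $\varrho$. It does not depend on the choice of orthonormal coordinates or origin.

**Step 3: Fourier bounds.** From the definition of $\varphi_t$,
$$|\widehat{\varphi_t}(\xi)|\le Ct^{-1}\min\{1,t\|\xi\|\}^{2d+2}|\widehat\omega(\xi')| .$$
On any sphere centered at zero, the region $\|\xi'\|\le T$ has area at most $CT^{d-1}$. Since $\widehat\omega$ decays rapidly, the surface integral of $|\widehat\omega(\xi')|^2$ is bounded uniformly in the radius. Thus
$$E_t(\varrho)\le Ct^{-2}\min\{1,t\varrho\}^{4d+4}\varrho^{1-d}. \tag{B.4}$$

Uniformly over $\Theta'$, the gradient $\nabla F_\theta$ is bounded, has bounded support, and is Lipschitz on each cell cut out by a bounded number of hyperplanes. Therefore
$$\|\nabla F_\theta(\cdot+v)-\nabla F_\theta\|_{L^2(\mathbb R^d)}^2\le C\|v\|\qquad\text{for all }v .$$
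Apply Plancherel's theorem and average over $\|v\|\le1/\varrho$. The mean of $|e^{i\xi^\top v}-1|^2$ is bounded below for $\|\xi\|\ge\varrho$, so
$$\int_{\|\xi\|\ge\varrho}\|\widehat{F_\theta}(\xi)\|^2\,d\xi\le C\varrho^{-3}. \tag{B.5}$$

**Step 4: Conclusion.** Insert (B.4) and (B.5) into (B.3), and sum over dyadic shells:
$$I_t\le Ct^{-2}\sum_{\varrho\in2^{\mathbb Z}}\min\{1,t\varrho\}^{4d+4}\varrho^{-d-2}\le Ct^d .$$
With $t=s^{1/(d+3)}$, we get $|\psi|_s^2\le C(t^d+st^{-3})\le Cs^{d/(d+3)}$. By duality,
$$\|h\|_s^2\ge J_o^2/|\psi|_s^2\ge cs^{-d/(d+3)}$$
for all small $s$. ∎

### B.3 Proof of Lemma 7(b)

It suffices to treat scalar $\psi$. The intercept entry of $A_\theta^*\psi$ does not depend on $\theta$, so it is bounded by $C|\psi|_s$.

For $v\in\mathbb R^{d+1}$, put $\phi_v(x)=\mathrm{ReLU}(v^\top(x,1))$ and $F(v)=\langle\psi,\phi_v\rangle$. The function $F$ is positively homogeneous, and $\Theta$ contains a ball around zero. Hence
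$$\|F\|_{L^2(\mathbb S^d)}\le C\langle\psi,\Sigma\psi\rangle^{1/2}.$$

Fix a unit vector $v$ and $t\in(0,1]$. Let $\zeta$ be uniform on the unit ball of $v^\perp$. Since $\zeta$ has mean zero, the difference $\mathbb E_\zeta\phi_{v+t\zeta}-\phi_v$ vanishes outside the slab $|v^\top(x,1)|\le Ct$. Inside the slab it is at most $Ct$.

The slab has $\mu$-measure at most $Ct$, uniformly in $v$. If the first $d$ coordinates of $v$ have norm at least a small constant, this follows from the density bound. Otherwise $|v^\top(x,1)|\ge\frac12$ on $\mathcal X$, and the slab is empty for small $t$.

Radial projection maps the $d$-dimensional disc of points $v+t\zeta$ into $\mathbb S^d$ with bounded distortion. Therefore
$$|F(v)|\le\big(\mathbb E_\zeta F(v+t\zeta)^2\big)^{1/2}+Ct^{3/2}\|\psi\|\le Ct^{-d/2}\|F\|_{L^2(\mathbb S^d)}+Ct^{3/2}\|\psi\| .$$
Take $t=s^{1/(d+3)}$ and use homogeneity. ∎

## Appendix C. Proofs of the Main Results

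### C.1 Proof of Theorem 1

Let $E$ be the event that the series converges, and suppose it has positive probability. By Lemma 2, every run in $E$ represents the same function $f^*$ as a summable ensemble.

Fix one such run, with parameters $(\bar\theta_i,\bar w_i)$. The set $\bar{\mathcal M}=\bigcup_i\mathcal M(\bar\theta_i)$ is countable and deterministic. By diffuseness and (4.2), almost every run satisfies, for all $m$,
$$\theta^{(m)}\notin\mathcal Z,\qquad\mathcal M(\theta^{(m)})\cap\Big(\bar{\mathcal M}\cup\bigcup_{j<m}\mathcal M(\theta^{(j)})\Big)=\emptyset .$$
Choose a second run in $E$ with this property. Its sets $\mathcal M(\theta^{(m)})$ are pairwise disjoint and avoid $\bar{\mathcal M}$. Subtracting the two representations gives
$$\sum_mA_{\theta^{(m)}}w^{(m)}-\sum_iA_{\bar\theta_i}\bar w_i=0 .$$

Lemma 3 applies with each $\theta^{(m)}$ in the role of $\theta_0$, so every $h^{(m)}$ is trivial. The trivial functions form a closed subspace. Hence $f^*$ is trivial, a contradiction.

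The final assertion follows because $\sum_{m\ge2}m^{-1}(\log m)^{-1-\varepsilon/2}<\infty$. ∎

### C.2 Proof of Corollary 1

The intercept ensures $\|A_\theta\|\ge1$. By (4.5),
$$\Delta_m\ge\frac{\|A_{\theta^{(m)}}^*r^{(m)}\|^2}{\|A_{\theta^{(m)}}\|^2+\lambda}\ge\frac{\kappa_m^2}{1+\lambda}\|r^{(m)}\|^2 .$$
Therefore
$$\delta_M\le\delta_0\exp\Big(-\frac1{1+\lambda}\sum_{m<M}\kappa_m^2\Big). \tag{C.1}$$
If the bound in (a) fails, then $\delta_M=O(M^{-a})$ for some $a>1$. By Theorem 1, this has probability zero.

For (b), the first $m$ stages depend continuously on the data through the averages of $\|y\|^2$, $A_\theta(x)^\top y$ and $A_\theta(x)^\top A_{\theta'}(x)$, together with their first parameter derivatives. By the uniform law of large numbers, these averages almost surely converge locally uniformly in $(\theta,\theta')$.

Induction over the finitely many gradient steps and stages gives $\delta_{m,N}\to\delta_m$ for every $m$. Fatou's lemma and Theorem 1 give the first limit. If $\inf_m\kappa_{m,N}$ were bounded away from zero along a subsequence, the empirical version of (C.1) would bound the series along that subsequence. This proves the second limit. ∎

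### C.3 Proof of Theorem 2

**(a)** Let $s=1/M$. Lemma 6 with $n=\lceil c^{-1}\log M\rceil$ gives
$$\|\gamma_\psi\|_{C^1(\Theta)}\le C(\log M)^{p+2}|\psi|_s .$$
Since $r^{(0)}$ lies in the variation space, $|\langle\psi,r^{(0)}\rangle|\le C\sup_\Theta\|\gamma_\psi\|$. By duality, condition (i) of Lemma 5 holds with $\Lambda=C(\log M)^{p+2}$. Duality also gives
$$\|(B_\theta-B_{\theta'})u\|_s\le\Lambda\|\theta-\theta'\|\,\|u\|\qquad(\theta,\theta'\in\Theta).$$

Write $\gamma=\gamma_{r^{(m)}}$. Apply Lemma 6 with $n=\max\{1,\lceil c^{-1}\log(1/e_m)\rceil\}$, or let $n\to\infty$ if $e_m=0$. Since $e_m\le\|r^{(m)}\|^2\le2\delta_0$, we obtain
$$\|\gamma\|_{C^1}\le Ce_m^{1/3}.$$

On $\Theta$ we have $\|\nabla\Phi_m\|\le\|\gamma\|_{C^1}^2$. Writing $\theta=\theta^{(m)}$ and $\vartheta=\vartheta^{(m)}$, it follows that
$$\|\theta-\vartheta\|\le n_{\rm it}\eta\|\gamma\|_{C^1}^2 . \tag{C.2}$$
Consequently,
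$$\|B_\theta\gamma(\theta)-B_\vartheta\gamma(\vartheta)\|_s\le2\Lambda\|\gamma\|_{C^1}\|\theta-\vartheta\|\le2n_{\rm it}\eta\Lambda\|\gamma\|_{C^1}^3\le\Gamma\Lambda e_m,$$
with $\Gamma$ independent of $M$. This is condition (ii), so Lemma 5 proves (a).

**(b)** Apply Markov's inequality and the Borel–Cantelli lemma along $M=2^i$. By monotonicity, almost surely
$$\delta_M=O\big((\log M)^{2p+6}/M\big).$$
So the exponent is at least one. By Lemma 1 and Theorem 1, it is at most one.

**(c)** Partition $\Theta$ into $\lceil M^{1/(2p)}\rceil^p$ equal cubes. The probability that some cube contains no $\vartheta^{(m)}$ with $M/2\le m<M$ is at most $C\sqrt M e^{-c\sqrt M}$, which is summable.

By (C.2) and Lemma 6 with $n=1$, we have $\|\theta^{(m)}-\vartheta^{(m)}\|\le C\delta_m$. Combining this with (b), almost surely for large $M$, every point of $\Theta$ is within $\tau=CM^{-1/(2p)}$ of some $\theta^{(m)}$ with $m<M$.

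Let $\psi$ be the residual of the minimization in (c). Every entry $F$ of $A_\theta^*\psi$ vanishes at all these $\theta^{(m)}$. Take $\Pi$ from (B.1), with error at most $\epsilon=Ce^{-cn}\|\psi\|$. By (B.2),
$$\|\Pi\|_\infty\le\epsilon+C\tau n^2\|\Pi\|_\infty .$$
Choose $n=\lfloor c'M^{1/(4p)}\rfloor$, with $c'$ small enough that $C\tau n^2\le\frac12$. Then $\|F\|_\infty\le3\epsilon$. Since $f^*$ lies in the variation space,
$$\|\psi\|^2=\langle\psi,f^*\rangle\le C\sup_\Theta\|A_\theta^*\psi\|\le Ce^{-cn}\|\psi\| .$$
This proves (c). ∎

### C.4 Proof of Theorem 3

**(a)** If every $h^{(j)}$ is almost surely affine, then $\bar\delta_m$ is bounded away from zero and both claims hold. Otherwise, fix $j$ such that $h^{(j)}$ is nonaffine with positive probability. By Lemma 7(a) and Fatou's lemma, $\mathbb E\|h^{(j)}\|_s^2\ge cs^{-d/(d+3)}$ for small $s$.

Put $S_M=\sum_{m=1}^M\sqrt{\bar\delta_m/m}$. For $M>j$ and small $s$, Lemma 4 gives
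$$cs^{-d/(2d+6)}\le C(1+S_M)+\sqrt{2\bar\delta_M/s}. \tag{C.3}$$

First take $s=1/M$. Monotonicity gives $\sqrt{M\bar\delta_M}\le S_M$, so $S_M\ge cM^{d/(2d+6)}$ for large $M$. If $\bar\delta_m=o(m^{-3/(d+3)})$, then $S_M=o(M^{d/(2d+6)})$, a contradiction. This proves the first claim.

For the second, use $S_M\le2\sqrt{\delta_0M}$ and take $s=\epsilon M^{-(d+3)/d}$. For a small fixed $\epsilon$, the term $C(1+S_M)$ is at most half the left side of (C.3). Hence $\bar\delta_M\ge cs^{3/(d+3)}\ge c'M^{-3/d}$.

**(b)** By Lemma 7(b) and duality, Lemma 5 applies with $\Lambda=CM^{d/(2d+6)}$ and $\Gamma=0$. This gives the upper bound, and hence $S_M\le CM^{d/(2d+6)}$.

The trainer is uniformly diffuse with $D=1$. Taking $s=\epsilon/M$ in (C.3), with $\epsilon$ small and fixed, gives the lower bound for large $M$. Monotonicity extends it to all $M$ after decreasing $c$. ∎
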